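# How Many Subspaces Can Spectral Initialization Tell Apart?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider spectral initialization for phase retrieval in a union of $R$ subspaces of dimension $d$. This method scores each subspace by the top eigenvalue of a weighted covariance matrix and keeps the best one. We determine the largest $R$ it can handle, over all choices of weights, when $d$ and $\log R$ are both proportional to the number $m$ of Gaussian measurements. The threshold has the form $\log R=mC(d/m,r)$, where $r$ bounds the fraction of the signal energy that a wrong subspace captures. We give a variational formula for $C$ under arbitrary measurement noise. Overlap between subspaces costs nothing up to a critical value, which is $r=d/(2m)$ for noiseless amplitudes, and strictly lowers the threshold beyond it. Up to that value the threshold has a closed form. The same closed form is the sharp threshold for weak recovery in arbitrary unions.

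**Keywords:** spectral initialization, subspace identification, large deviations.

## 1. Introduction

Phase retrieval with a subspace prior asks for a signal $x^*\in\mathbb R^n$ that lies in a known union $\mathcal M=V_1\cup\dots\cup V_R$ of $d$-dimensional subspaces. The data are

$$y_i=|z_i|+e_i,\qquad z_i=\langle a_i,x^*\rangle,\qquad i=1,\dots,m,$$

where the $a_i\sim\mathcal N(0,I_n)$ are the independent rows of a matrix $A$ and the noise is i.i.d. More generally, $y_i$ may be the output of any fixed memoryless channel with input $z_i$. We take $\|x^*\|_2=1$ and label the subspaces so that $x^*\in V_1$.

Let $(Z,Y)$ be distributed as $(z_i,y_i)$, and set

$$s=\mathbb E[Z^2\mid Y],\qquad \alpha_*=\operatorname{Var}(s).$$

Then $s>0$, $\mathbb Es=1$ and $\alpha_*\le2$. Without noise, $s=Z^2$ and $\alpha_*=2$. We work in the regime

$$d/m\to\alpha\in(0,\infty),\qquad (\log R)/m\to\kappa\in(0,\infty).$$

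We say that the *coherence is at most* $r<1$ if $\|\Pi_{V_j}x^*\|_2^2\le r$ for all $j\ne1$, where $\Pi_V$ is the orthogonal projection onto $V$.

Asif and Hegde [1] proposed to run a spectral method in every subspace, keep the subspace with the largest top eigenvalue, and refine by alternating minimization. Their analysis concerns the refinement and assumes a good initial point. We ask how many subspaces their selection rule can tell apart, and with which weights.

Theorem 1 gives the exact threshold $C(\alpha,r)$. Theorem 2 shows that for $\alpha<\alpha_*$ it equals

$$C(\alpha)=\frac12\max_{0\le q<1}f(q),\qquad f(q)=\alpha\big(q+\log(1-q)\big)-\mathbb E\log(1-q+qs),\tag{1}$$

if and only if $r\le\alpha/\alpha_*$. In that range, the initializer is as accurate below the threshold as the best spectral method that is told the true subspace. Corollary 1 removes the coherence assumption. Theorem 3 shows that, without noise, even unbounded or non-diagonal weights cannot reliably exceed $C(\alpha)$.

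These are limits of selection by a quadratic score. They do not restrict other estimators, such as exhaustive search over signs.

## 2. Background

Spectral initialization was brought to phase retrieval in [2]. For a single subspace it is understood exactly. Lu and Li [3] found the limiting eigenvalue and overlap, and Mondelli and Montanari [4] found the optimal threshold $\alpha<\alpha_*$. Luo, Alghamdi and Lu [5] showed that the weight

$$T^\star=1-1/s,$$

suitably truncated, gives the best overlap. Multi-index extensions appear in [6,7]. These works describe typical eigenvalues, whereas exponentially many competitors bring large deviations into play.

For structured signals, constrained spectral estimators have order-wise guarantees [8,9], and weights for coordinate screening are optimized in [10]. We know of no earlier sharp threshold involving both $d/m$ and $(\log R)/m$.

Large deviations of the top eigenvalue of a weighted Gaussian covariance matrix were derived by Maillard [11] and proved by Husson and McKenna [12]. Their result is the case $r=0$ of Lemma 1 below. Our proof of that lemma uses tilting by spherical integrals [13], and a related spiked problem is treated in [14]. The new ingredients are the competitor correlated with the signal, the optimization over weights, and the converse for arbitrary weight matrices. The last of these was suggested by Lapidoth's observation [15] that nearest-neighbor decoding sees noise only through its power.

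## 3. Algorithm

Let $T$ be a weight function, $D=\operatorname{diag}(T(y_1),\dots,T(y_m))$, and $U_j$ an orthonormal basis of $V_j$.

**Algorithm 1 (weighted spectral initialization).**

1. For each $j$, compute the score $S_j=S(V_j)=\lambda_{\max}(U_j^\top A^\top DAU_j/m)$.
2. Select $\hat j=\arg\max_jS_j$.
3. Output $x^0=U_{\hat j}v$, where $v$ is a corresponding unit eigenvector.

The choice $T(y)=y^2$ gives the initializer of [1]. We write $T$ also for $T(Y)$, and suprema of random variables are essential suprema. As in [5], $T$ is *admissible* if it is bounded and $\tau=\sup T>0$. It is *regular* if also $\mathbb P(T=\tau)>0$. We will use the finite-valued weights

$$T_k=\max\{-k,\lceil kT^\star\rceil/k\},$$

which are regular when $\alpha_*>0$ and satisfy $T^\star\le T_k\le1$.

## 4. Analysis

Throughout, "with high probability" means with probability tending to one.

### 4.1 Known Results

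Fix a regular $T$. For $0<\theta<1/\tau$ put

$$u_\theta=\frac{\theta T}{1-\theta T},\qquad H(\theta)=\frac{\alpha+\mathbb Eu_\theta}{\theta},\qquad \Phi(\theta)=\frac{\mathbb E[u_\theta s]}{\theta}.$$

The function $\Phi$ is increasing, and $\theta^2H'(\theta)=\mathbb Eu_\theta^2-\alpha$. So $H$ decreases from $\infty$ to a minimum $\lambda_+=H(\theta_c)$ and then increases to $\infty$. For $\lambda\ge\lambda_+$, let $g(\lambda)\le\theta_c$ solve $H(g)=\lambda$.

Call $T$ *supercritical* if some $\theta_*<\theta_c$ solves $\Phi=H$. Such a solution is unique and is characterized by

$$\mathbb E[u_{\theta_*}(s-1)]=\alpha,\qquad \mathbb Eu_{\theta_*}^2<\alpha.\tag{2}$$

Otherwise set $\theta_*=\theta_c$. Let $\mu=H(\theta_*)$. In both cases $g(\mu)=\theta_*$ and $\Phi(\theta_*)\le\mu$.

**Fact 1** ([3,4], as stated in [5, Theorem 2] and [6, Section 4]). We have $S_1\to\mu$ in probability. If $T$ is supercritical and $u=u_{\theta_*}$, the squared overlap of $x^*$ with the top eigenvector in $V_1$ tends to

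$$\frac{\alpha-\mathbb Eu^2}{\alpha-\mathbb Eu^2+\mathbb E[u^2s]}.$$

**Fact 2** ([16]; [12, Theorem 2.3 and Lemma 2.6]). If $G$ is an independent $m\times d$ standard Gaussian matrix, the spectral distribution of $G^\top DG/m$ converges to a law $\nu$. Its right edge is $\lambda_+$, and $\alpha\int(\lambda-x)^{-1}d\nu(x)=g(\lambda)$ for $\lambda>\lambda_+$.

For a symmetric $d\times d$ matrix $M$, let $\Lambda(M)=\max\{\lambda_{\max}(M),\lambda_+\}$ and

$$\mathcal Z_\theta(M)=\int e^{m\theta w^\top Mw/2}\,dw,$$

where $dw$ is the uniform probability on the unit sphere.

**Fact 3** ([17, Theorem 1.6], applied along subsequences). Suppose the matrices $M$ have bounded norm and spectral distribution tending to $\nu$. Then $\frac2m\log\mathcal Z_\theta(M)=J(\theta,\Lambda(M))+o(1)$ for every $\theta>0$, where

$$J(\theta,\lambda)=\lambda(\theta-\gamma)-\alpha\log(\theta/\gamma)-\mathbb E\log(1-\gamma T),\qquad\gamma=\min\{\theta,g(\lambda)\}.$$

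Differentiating gives

$$\partial_\lambda J=\theta-\gamma\ge0,\qquad \partial_\theta J+\frac\alpha\theta=\begin{cases}\lambda,&\theta\ge g(\lambda),\\H(\theta),&\theta<g(\lambda).\end{cases}\tag{3}$$

### 4.2 Analysis of Selection

The true score concentrates at $\mu$, so the threshold should be the exponential cost for one wrong subspace to reach $\mu$. To express this cost, let

$$\eta=\frac r{1-r},\qquad h(x)=x-1-\log x,\qquad h_+(x)=h(\max\{x,1\}).$$

Let $\mathcal U$ be the set of bounded functions $u$ of $Y$ with $\inf u>-1$, $\sup u>0$ and $\mathbb E[u(s-1)]=\alpha$. Define

$$\Psi_r(u,t)=t\,\mathbb E[us]+\mathbb E\log(1-tu)-\alpha\log(1+t)-\alpha h_+\!\left(\frac{\eta t(1+t)}{\alpha}\,\mathbb E\frac{u^2s}{1-tu}\right)$$

and

$$C(\alpha,r)=\tfrac12\sup\{\Psi_r(u,t):u\in\mathcal U,\ 0\le t<1/\sup u\},$$

with $\sup\emptyset=0$. For fixed $t$, this is a concave maximization in $u$.

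**Theorem 1.** *Let $0\le r<1$.*

*(a) If $\kappa<C(\alpha,r)$, there is a regular $T$ for which $\hat j=1$ with high probability, for every sequence of unions and signals with coherence at most $r$.*

*(b) If $\kappa>C(\alpha,r)$ and $n/m\to\infty$, there are random unions of coherence $r$, independent of $(A,y)$, on which every admissible $T$ gives $\hat j\ne1$ with high probability.*

**Proof.** For regular $T$ and $\lambda\ge\lambda_+$, put

$$F(\theta,\lambda)=-\mathbb E\log(1-\theta T)+\alpha h_+\big(\eta\theta(\Phi(\theta)-\lambda)/\alpha\big),$$

$$I(\lambda)=\tfrac12\sup_{0<\theta<1/\tau}\{J(\theta,\lambda)-F(\theta,\lambda)\}.$$

Lemma 1 below shows that $I(\lambda)$ is the exponent for a wrong subspace to reach $\lambda$. By (3) and $0\le h_+'\le1$, the function $I$ is Lipschitz with constant $(1+\eta)/(2\tau)$.

*The value of $I(\mu)$.* For $\theta\le\theta_*$ we have $J-F\le0$, with equality at $\theta_*$.

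If $T$ is not supercritical, then $J(\theta,\mu)+\mathbb E\log(1-\theta T)$ has derivative $\mu-H(\theta)\le0$ for $\theta>\theta_*$. Hence $I(\mu)=0$.

If $T$ is supercritical, write $u=u_{\theta_*}\in\mathcal U$ and $\theta=\theta_*(1+t)$. Then

$$\theta_*\mu=\mathbb E[us],\qquad \frac{1-\theta T}{1-\theta_*T}=1-tu,\qquad \theta(\Phi(\theta)-\mu)=t(1+t)\,\mathbb E\frac{u^2s}{1-tu}.$$

Substituting gives

$$2I(\mu)=\sup_{0\le t<1/\sup u}\Psi_r(u,t).\tag{4}$$

In both cases $I(\mu)\le C(\alpha,r)$.

*Part (a).* Choose $(u,t)$ with $\Psi_r(u,t)>2\kappa$. We may assume that $u$ attains its supremum with positive probability. Otherwise, replace it by $c\min\{u,\sup u-\epsilon\}$ with $\epsilon$ small and $c\approx1$ chosen to restore the linear constraint.

Since $1-tu\le1+t$, the first three terms of $\Psi_r$ have $t$-derivative

$$\frac{\alpha t}{1+t}-t\,\mathbb E\frac{u^2}{1-tu}\le\frac t{1+t}(\alpha-\mathbb Eu^2).\tag{5}$$

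So $\Psi_r>0$ forces $\mathbb Eu^2<\alpha$. By (2), the weight $T=u/(1+u)$ is regular and supercritical with $\theta_*=1$. By (4), $I(\mu-\delta)>\kappa$ for some $0<\delta<\mu-\lambda_+$. Lemma 1(a) and a union bound give $\max_{j\ne1}S_j<\mu-\delta$ with high probability, while $S_1\to\mu$.

*Part (b).* Identify $(x^*)^\perp$ with $\mathbb R^{n-1}$, and let $A'$ be the restriction of $A$ to it. For $j\ge2$, take independent $(n-1)\times d$ standard Gaussian matrices $X_j$ and set $O_j=X_j(X_j^\top X_j)^{-1/2}$. Obtain $U_j$ from $O_j$ by replacing its first column $o$ with $\sqrt r\,x^*+\sqrt{1-r}\,o$. Let $V_1$ be any subspace of dimension $d$ containing $x^*$. We have

$$A'O_j=(A'A'^\top)^{1/2}G_j(X_j^\top X_j)^{-1/2},\qquad G_j=(A'A'^\top)^{-1/2}A'X_j.$$

Given $(A,y)$, the $G_j$ are i.i.d. standard Gaussian matrices. By the Gaussian singular value bounds and a union bound, with high probability all $\|G_j\|$ are $O(\sqrt m)$, and all singular values of $A'$ and of the $X_j$ are $\sqrt n+O(\sqrt m)$. Replacing $A'O_j$ by $G_j$ therefore changes the scores by $o(1)$, uniformly in $j$. The modified wrong scores are i.i.d. given $(z,y)$, with the law in Lemma 1(b).

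Given an admissible $T$, let $T'=\min\{T,\tau-\epsilon\}$ with $\epsilon<\tau/2$. This weight is regular, and we mark its quantities with primes. Passing from $T'$ to $T$ does not decrease any score. With high probability, the true score under $T$ is at most $\mu'+K\epsilon$, where $K=(2+\sqrt\alpha)^2$. For small $\epsilon$,

$$I'(\mu'+2K\epsilon)\le C(\alpha,r)+2K\epsilon(1+\eta)/\tau<\kappa.$$

By Lemma 1(b) and independence, some modified wrong score exceeds $\mu'+2K\epsilon$ with high probability. ∎

We now prove the tail estimate. Realize the $(z_i,y_i)$ as one infinite sequence. Condition on a realization along which the empirical law of $(T(y_i),z_i)$ converges, together with its second moments. Almost every realization has this property.

**Lemma 1.** *Let $T$ be regular, and let $V$ be a fixed $d$-dimensional subspace with $r_V=\|\Pi_Vx^*\|_2^2$.*

*(a) If $\lambda\ge\lambda_+$, then $\mathbb P(S(V)\ge\lambda)\le e^{-m(I(\lambda)-o(1))}$, uniformly over $r_V\le r$.*

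*(b) If $\lambda\ge\mu$ and $r_V=r$, then $\mathbb P(S(V)>\lambda)\ge e^{-m(I(\lambda)+o(1))}$.*

**Proof.** *Whitening.* Choose an orthonormal basis $U$ of $V$ with $U^\top x^*=\sqrt{r_V}\,e_1$, where $e_1$ now denotes the first coordinate vector. Set $\eta_V=r_V/(1-r_V)$ and $N=\operatorname{diag}(\sqrt{1+\eta_V},1,\dots,1)$. Then

$$B:=AUN=G+\sqrt{\eta_V}\,ze_1^\top,$$

where $G$ is standard Gaussian. Put $M=B^\top DB/m-\lambda\eta_Ve_1e_1^\top$. Since

$$M-\lambda I=N(U^\top A^\top DAU/m-\lambda I)N,$$

the numbers $S(V)-\lambda$ and $\lambda_{\max}(M)-\lambda$ have the same sign. We abbreviate $\mathcal Z_\theta=\mathcal Z_\theta(M)$, $\Lambda=\Lambda(M)$ and $F(\theta)=F(\theta,\lambda)$.

*Concentration.* Fix $L$, and choose $K$ with $\mathbb P(\|G\|>K\sqrt m)\le e^{-2Lm}$. Let $\varphi$ be bounded and Lipschitz. On the set $\|G\|\le K\sqrt m$, the Hoffman–Wielandt inequality shows that $d^{-1}\operatorname{tr}\varphi(G^\top DG/m)$ is $O(1/m)$-Lipschitz in $G$ for the Frobenius norm. Gaussian concentration, applied to a Lipschitz extension, bounds any fixed deviation on this set by $2e^{-cm^2}$.

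Fact 2 and a finite net of test functions now give events $\mathcal E$ with $\mathbb P(\mathcal E^c)\le e^{-Lm}$, on which $\|G\|\le K\sqrt m$ and the spectral distribution tends uniformly to $\nu$. On $\mathcal E$, the matrix $M$ is a bounded perturbation of $G^\top DG/m$ of rank at most two. Fact 3 gives, uniformly on $\mathcal E$ and in $r_V\le r$,

$$\tfrac2m\log\mathcal Z_\theta=J(\theta,\Lambda)+o(1).\tag{6}$$

*Expectation.* For a unit vector $w$, the entries of $Bw$ are independent $\mathcal N(\sqrt{\eta_V}w_1z_i,1)$. Hence, for $\theta<1/\tau$,

$$\mathbb E\mathcal Z_\theta=\prod_i(1-\theta T(y_i))^{-1/2}\int e^{m\eta_V\theta(\Phi_m-\lambda)w_1^2/2}\,dw,$$

where

$$\Phi_m=\frac1m\sum_i\frac{T(y_i)z_i^2}{1-\theta T(y_i)}\to\Phi(\theta).$$

Since $w_1^2\sim\mathrm{Beta}(\frac12,\frac{d-1}2)$, Laplace's method gives, for real $b$,

$$\frac2m\log\int e^{mbw_1^2/2}dw\to\sup_{0\le c<1}\{bc+\alpha\log(1-c)\}=\alpha h_+(b/\alpha).$$

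Therefore

$$\tfrac2m\log\mathbb E\mathcal Z_\theta\le F(\theta)+o(1)\tag{7}$$

uniformly over $r_V\le r$, with equality if $r_V=r$.

*Part (a).* On $\mathcal E\cap\{S(V)\ge\lambda\}$, equations (3) and (6) give $\frac2m\log\mathcal Z_\theta\ge J(\theta,\lambda)-o(1)$. Apply Markov's inequality with (7), optimize over $\theta$, and take $L>I(\lambda)$.

*Part (b).* The function $F'(\theta)+\alpha/\theta$ is continuous, and it is at least $H(\theta)$ because $\Phi$ is increasing. It equals $\lambda$ at $\theta=g(\lambda)$, since $\Phi(g(\lambda))\le\Phi(\theta_*)\le\lambda$. So for any $\lambda'>\lambda$ there is $\theta\in(g(\lambda),1/\tau)$ with

$$F'(\theta)+\alpha/\theta=\lambda'.$$

Let $d\mathbb Q=\mathcal Z_\theta\,d\mathbb P/\mathbb E\mathcal Z_\theta$, and fix $p>1$ with $p\theta<1/\tau$. By the inequalities of Hölder and Jensen,

$$\mathbb Q(\mathcal E^c)\le(\mathbb E\mathcal Z_{p\theta})^{1/p}\,\mathbb P(\mathcal E^c)^{1-1/p}/\mathbb E\mathcal Z_\theta.$$

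This tends to zero if $L$ is large.

For small $\delta>0$ we have $\mathbb E_{\mathbb Q}[\mathcal Z_{\theta\pm\delta}/\mathcal Z_\theta]=\mathbb E\mathcal Z_{\theta\pm\delta}/\mathbb E\mathcal Z_\theta$. By Markov's inequality, (6) and (7), with high $\mathbb Q$-probability

$$J(\theta\pm\delta,\Lambda)-J(\theta,\Lambda)\le F(\theta\pm\delta)-F(\theta)+\delta^2.$$

The variable $\Lambda$ is bounded on $\mathcal E$, and $\partial_\theta J$ is jointly continuous. Letting $\delta\downarrow0$ shows that $\partial_\theta J(\theta,\Lambda)+\alpha/\theta\to\lambda'$ in $\mathbb Q$-probability.

In the second case of (3) we would have $g(\lambda)<\theta<\theta_c$, and so $H(\theta)<\lambda<\lambda'$. Hence the first case holds with high probability, and $\Lambda\to\lambda'$. Undoing the tilt with (6) and (7) gives

$$\mathbb P(S(V)>\lambda)\ge\exp\big(-\tfrac m2(J(\theta,\lambda')-F(\theta)+o(1))\big).$$

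Finally, $J(\theta,\lambda')-F(\theta)\le2I(\lambda)+(\lambda'-\lambda)/\tau$. Let $\lambda'\downarrow\lambda$. ∎

### 4.3 Analysis of the Optimal Weights

One might expect every increase in coherence to lower the threshold. In fact the threshold is constant on an interval.

**Theorem 2.** *If $\alpha\ge\alpha_*$, then $C(\alpha,r)=C(\alpha)=0$. If $\alpha<\alpha_*$, then $f$ has a unique maximizer $q_*\in(0,1)$, and*

$$C(\alpha,r)=C(\alpha)\ \text{ for }r\le\alpha/\alpha_*,\qquad 0<C(\alpha,r)<C(\alpha)\ \text{ for }\alpha/\alpha_*<r<1.$$

*If $r\le\alpha/\alpha_*$ and $\kappa<C(\alpha)$, then every $T_k$ with $k$ large satisfies the conclusion of Theorem 1(a). The limit of $\langle x^0,x^*\rangle^2$ tends to $q_*$ as $k\to\infty$.*

The value $q_*$ is the optimal overlap for a known subspace found in [5, Theorem 1].

**Proof.** Write $q=t/(1+t)$ and $\sigma_q=1-q+qs$. Differentiating (1) gives

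$$f'(q)=t\,(\xi(t)-\alpha),\qquad \xi(t)=\mathbb E\frac{(s-1)^2}{1+ts}.\tag{8}$$

If $\alpha_*>0$, the function $\xi$ decreases strictly from $\alpha_*$ to $0$. So $\max f=0$ when $\alpha\ge\alpha_*$. Otherwise the unique maximizer $q_*$ corresponds to the root $t_*$ of $\xi(t)=\alpha$.

*An identity.* We have $s=\sigma_q+(1-q)(s-1)$. So the constraint $\mathbb E[u(s-1)]=\alpha$ gives $t\,\mathbb E[us]=\mathbb E[tu\sigma_q]+\alpha q$. Also

$$tu\sigma_q+\log(1-tu)=\sigma_q-1-\log\sigma_q-h(\sigma_q(1-tu)).$$

Since $\mathbb E\sigma_q=1$, we obtain

$$\Psi_r(u,t)=f(q)-\mathbb E\,h\big(\sigma_q(1-tu)\big)-\alpha h_+\!\left(\frac{\eta t(1+t)}\alpha\,\mathbb E\frac{u^2s}{1-tu}\right).\tag{9}$$

Both subtracted terms are nonnegative, so $C(\alpha,r)\le C(\alpha)$. This settles the case $\alpha\ge\alpha_*$.

*The extremal pair.* Let $\alpha<\alpha_*$, and put $u_*=(s-1)/(1+t_*s)$. Then

$$1-t_*u_*=1/\sigma_{q_*},\qquad \mathbb E[u_*(s-1)]=\alpha,\qquad \alpha-\mathbb Eu_*^2=t_*\mathbb E[u_*^2s]>0.\tag{10}$$

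At $(u_*,t_*)$ the middle term of (9) vanishes. The argument of $h_+$ is

$$\frac\eta\alpha\,\mathbb E\frac{t_*s(s-1)^2}{1+t_*s}=\frac{\eta(\alpha_*-\xi(t_*))}{\alpha}=\frac r{1-r}\cdot\frac{\alpha_*-\alpha}\alpha.\tag{11}$$

This is at most $1$ exactly when $r\le\alpha/\alpha_*$.

*Approximation.* Fix $\theta=1/(1+t)\in(0,1)$. As $k\to\infty$, the function $u_\theta$ built from $T_k$ converges boundedly to $(s-1)/(1+ts)$. Since $\xi$ crosses $\alpha$ at $t_*$, (2) and (10) show that $T_k$ is supercritical for large $k$. Its parameters satisfy

$$\theta_k:=\theta_*(T_k)\to1-q_*,\qquad u_k:=u_{\theta_k}\to u_*\ \text{ boundedly}.\tag{12}$$

Moreover $\sup u_k\le\theta_k/(1-\theta_k)\to1/t_*$. So $\Psi_r(u_k,t)\to\Psi_r(u_*,t)$ for each $t<t_*$. Now let $t\uparrow t_*$, using the domination $1/(1-tu_*)\le\max\{1,\sigma_{q_*}\}$.

For $r\le\alpha/\alpha_*$, it follows from (4) that the exponent $I(\mu)$ of $T_k$ tends to $C(\alpha)$. The proof of Theorem 1(a) therefore applies to $T_k$ for large $k$. By Fact 1 and (10), the overlap tends to $t_*/(1+t_*)=q_*$.

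*Large coherence.* Let $r>\alpha/\alpha_*$, and suppose that $\Psi_r(u,t)\to f(q_*)$ along a sequence of feasible pairs. By (9), $t\to t_*$ and $u\to u_*$ in probability, and the last term of (9) tends to zero. By Fatou's lemma, however, the argument of $h_+$ has lower limit at least (11), which exceeds $1$. This contradiction gives $C(\alpha,r)<C(\alpha)$.

For positivity, fix $u=u_k$ with $k$ large. For small $t$ the $h_+$ term vanishes, and the left side of (5) gives $\Psi_r(u,t)=\frac12t^2(\alpha-\mathbb Eu^2)+O(t^3)>0$. ∎

The same threshold governs unions whose subspaces overlap arbitrarily.

**Corollary 1.** *Let $\kappa<C(\alpha)$, and use $T_k$ with $k$ large. There is $\epsilon>0$ such that, for every sequence of unions and signals, with high probability*

$$\|\Pi_{V_{\hat j}}x^*\|_2^2>\alpha/\alpha_*\qquad\text{and}\qquad|\langle x^0,x^*\rangle|\ge\epsilon.$$

*If $\kappa>C(\alpha)$, there are unions on which every admissible $T$ gives $x^0\perp x^*$ with high probability.*

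**Proof.** Choose $\delta$ as in the proof of Theorem 1(a), with $r=\alpha/\alpha_*$. With high probability, every $V_j$ with $r_{V_j}\le r$ scores less than $\mu-\delta$. This proves the first inequality.

The same bound holds for the projections of all the $V_j$ onto $(x^*)^\perp$, because lowering the dimension can only lower a score. With high probability, $A$ also has norm $O(\sqrt m)$ on all these projections. Write $x^0=cx^*+v$ with $v\perp x^*$. Then

$$\mu-o(1)\le S_{\hat j}\le(1-c^2)(\mu-\delta)+O(|c|),$$

which bounds $|c|$ from below. The last assertion is Theorem 1(b) with $r=0$. ∎

### 4.4 Analysis of Arbitrary Weight Matrices

Theorem 1(b) leaves out unbounded weights such as $y^2$, weights that change with $m$, and weights that couple different measurements. In the noiseless model, none of these raises the threshold.

**Theorem 3.** *Let $y_i=|z_i|$, $\alpha<2$ and $\kappa>C(\alpha)$, and let the $V_j$ be mutually orthogonal. Replace $D$ by any symmetric matrix $W$ that is a function of $y$. Then*

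$$\mathbb P\Big(\max_{j\ne1}S_j\ge S_1\Big)\ge\frac1{648}-o(1).$$

**Proof.** Given $y$, the entries $z_i=\pm y_i$ have independent uniform signs. We compare $z$ with a vector $z'$ of independent $\mathcal N(0,y_i^2)$ entries. Let $G$ be an independent $m\times(d-1)$ standard Gaussian matrix, and put

$$\Gamma(b)=\lambda_{\max}([b,G]^\top W[b,G]).$$

Then $mS_1$ is distributed as $\Gamma(z)$.

*Comparison.* Let $X$ be a centered polynomial of degree at most two in independent signs or Gaussians, not identically zero. Hypercontractivity [18] gives $\mathbb EX^4\le81(\mathbb EX^2)^2$. By Hölder's inequality, $\mathbb EX_+=\frac12\mathbb E|X|\ge(\mathbb EX^2)^{1/2}/18$. By Cauchy–Schwarz, $\mathbb P(X\ge0)\ge c:=1/324$. The same holds for $-X$, and trivially for $X=0$.

Condition on $(y,G)$ and fix a level $\ell$. If $\ell\le\lambda_{\max}(G^\top WG)$, then $\Gamma(z')\ge\ell$ always. Otherwise, by the Schur complement, $\Gamma(b)-\ell$ has the sign of $b^\top W_\ell b-\ell$, where

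$$W_\ell=W+WG(\ell I-G^\top WG)^{-1}G^\top W.$$

This quadratic form has the same mean for $b=z$ and $b=z'$. So one of the events $\{\Gamma(z)\le\ell\}$ and $\{\Gamma(z')\ge\ell\}$ has probability at least $c$. Averaging over $G$ gives, for all $\ell$,

$$\mathbb P(\Gamma(z)\le\ell\mid y)+\mathbb P(\Gamma(z')\ge\ell\mid y)\ge c.$$

Let $\ell_0=\ell_0(y)$ be the lower $c/2$-quantile of $\Gamma(z)$ given $y$. Letting $\ell\uparrow\ell_0$, we get

$$\mathbb P(\Gamma(z)\le\ell_0\mid y)\ge c/2,\qquad\mathbb P(\Gamma(z')\ge\ell_0\mid y)\ge c/2.\tag{13}$$

*Change of measure.* Multiply $[z',G]$ on the right by an independent Haar orthogonal matrix. Call the result $B$, and call its law given $y$ $\mathbb Q$. This rotation does not change the top eigenvalue. With $s_i=y_i^2$, the density of $\mathbb Q$ with respect to a standard Gaussian matrix is

$$\mathcal L(B)=\prod_is_i^{-1/2}\int\exp\Big(\frac12\sum_i(1-1/s_i)(Bw)_i^2\Big)dw.$$

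Let $D_k$ be the diagonal matrix built from $T_k\ge T^\star$, and let $M_k=B^\top D_kB/m$. Then

$$\mathcal L(B)\le\prod_is_i^{-1/2}\,\mathcal Z_1(M_k).$$

We claim that $\lambda_{\max}(M_k)\to\mu_k:=\mu(T_k)$ in probability. On each of the finitely many level sets of $T_k(y_i)$, rotate the rows so that $z'$ becomes parallel to $z$. This preserves $D_k$ and the law of $G$. By the law of large numbers, the norms of $z$ and $z'$ on each level set differ by $o(\sqrt m)$. The claim now follows from Fact 1.

Facts 2 and 3 then give, with high probability,

$$\tfrac2m\log\mathcal L(B)\le-\mathbb E\log s+\mu_k(1-\theta_k)+\alpha\log\theta_k-\mathbb E\log(1-\theta_kT_k)+o(1).\tag{14}$$

The identities $\mathbb E[u_*(1+t_*s)]=0$ and $\mathbb E[u_*(s-1)]=\alpha$, together with (12), give

$$\mu_k\to(1+t_*)\mathbb E[u_*s]=\alpha.$$

Also $1-\theta_kT_k\to\sigma_{q_*}/s$, and $q_*/2\le1-\theta_kT_k\le2+1/s$ for large $k$. By dominated convergence, the constant in (14) tends to $f(q_*)=2C(\alpha)$.

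*Conclusion.* Fix $\kappa'\in(C(\alpha),\kappa)$. We have shown that $\mathbb Q(\mathcal L>e^{m\kappa'})\to0$ in probability over $y$. By (13), outside a set of $y$ of vanishing probability,

$$\mathbb P(mS_j\ge\ell_0\mid y)\ge(c/4)e^{-m\kappa'}\qquad(j\ne1).$$

By orthogonality, the wrong scores are i.i.d. given $y$. So with high probability one of them reaches $\ell_0/m$. By (13), $S_1\le\ell_0/m$ with probability at least $c/2=1/648$. ∎

## 5. Numerical Results

We evaluate (1) for noiseless measurements, where $s=Z^2$. The decimals below come from the formula and involve no simulation.

**The best linear bound.** The guarantee in [1] has the form $m>K(d+\log R)$. By Corollary 1, the infimum of the constants $K$ that ensure weak recovery by Algorithm 1, for all ratios $(\log R)/d$, is $1/\min_\alpha(\alpha+C(\alpha))$.

Let $q_0\approx0.9475$ solve $q_0+\log(1-q_0)=-2$. Taking $q=q_0$ in (1) gives

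$$\alpha+C(\alpha)\ge-\tfrac12\mathbb E\log(1-q_0+q_0Z^2).$$

By (8), equality holds at $\alpha=\xi(q_0/(1-q_0))\approx0.216$. The best constant is therefore

$$K=\frac{-2}{\mathbb E\log(1-q_0+q_0Z^2)}\approx2.55.$$

**Few subspaces.** The costs of $d$ and $\log R$ are not additive. Since $\xi(t)=2-10t+O(t^2)$, equation (8) gives $C(\alpha)\sim(2-\alpha)^3/1200$ as $\alpha\uparrow2$. So if $\log R=\epsilon d$, the critical sampling ratio is

$$\frac md=\frac12+(1+o(1))\Big(\frac{75\,\epsilon}2\Big)^{1/3}\qquad(\epsilon\downarrow0).$$

**Eightfold oversampling.** At $m=8d$ we find $C\approx0.29$ and $q_*\approx0.986$. With the weights $T_k$, the initializer identifies the true subspace among about $e^{0.29m}$ candidates, provided no wrong one captures more than $1/16$ of the signal energy. Its squared overlap with the signal is then about $0.986$, the same as if the subspace were known.
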